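\documentclass[a4paper]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsthm,amsmath,amssymb,braket}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{A short proof that effective resistance sampling\\ approximates the adjacency matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the theorem of Subramanian and Herbert that sparsification by effective resistances approximates the adjacency matrix. For a graph with $n$ vertices, positive edge weights and maximum weighted degree $\Delta$, and any integer $k\ge1$, we show that $q\ge kn$ samples give spectral norm error at most $4\Delta\sqrt{kn/q}$ with probability at least $1-n2^{-k}$. Earlier proofs rest on a matrix concentration inequality, either directly or through the Spielman--Srivastava theorem. Ours uses two bounds on how much one sample can stretch the $\ell_1$ norm of a vector, a count of index sequences, and Markov's inequality. We also derive the accompanying bounds on row sparsity, in terms of the largest vertex selection probability, and on the error in Hamiltonian simulation.
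\end{abstract}

\section{Introduction}

A dense graph can often be replaced by a small reweighted sample of its edges. Spielman and Srivastava \cite{SS} showed that, for $1/\sqrt n<\epsilon\le1$ and large $n$, drawing on the order of $n\log n/\epsilon^2$ edges according to effective resistance gives
\begin{equation}
\label{eq:lap}
(1-\epsilon)L\preceq\tilde L\preceq(1+\epsilon)L
\end{equation}
with probability at least $1/2$. Here $L=D-A$ and $\tilde L=\tilde D-\tilde A$ are the Laplacians of the graph and of the sample.

Subramanian and Herbert \cite{SH} proposed this sampling as a way to prepare inputs for sparse Hamiltonian simulation, where the Hamiltonian is the adjacency matrix $A$. Their main theorem \cite[Theorem~3.3]{SH} assumes that every row is selected at least $\log^\alpha n$ times in expectation, with $\alpha>1$. It concludes that, with probability tending to one,
\begin{equation}
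\label{eq:goal}
\x^TA\x-\epsilon'\Delta\,\x^T\x\;\le\;\x^T\tilde A\x\;\le\;\x^TA\x+\epsilon'\Delta\,\x^T\x
\qquad\text{for all }\x\in\mathbb R^n,
\end{equation}
for some $\epsilon'\in\omega(1/\log^{\sqrt{\alpha-1}}n)$, where $\Delta=\max_iD_{ii}$. In terms of the spectral norm, Eq.~\eqref{eq:goal} says that $\norm{\tilde A-A}\le\epsilon'\Delta$.

We know of three routes to this bound. The original one combines the Spielman--Srivastava theorem with Chernoff bounds for the degrees. The second replaces the Chernoff bounds by a comparison of diagonal entries in Eq.~\eqref{eq:lap}. Since $\norm L\le2\Delta$, this gives
\[
\norm{\tilde A-A}\le\norm{\tilde D-D}+\norm{\tilde L-L}\le3\epsilon\Delta ,
\]
which is in substance the argument of Steier \cite[Section~3]{Steier}. That deduction takes one line, but only because all of the analysis of the sampling is left to the proof of Eq.~\eqref{eq:lap}, for which \cite{SS} uses a concentration inequality of Rudelson and Vershynin \cite{RV}. The third route, taken by Steier for unweighted graphs \cite[Theorem~6.2]{Steier}, applies the matrix Bernstein inequality to $\tilde A-A$. All three therefore depend on a general matrix concentration theorem. The more accessible proofs of such theorems use the Golden--Thompson inequality \cite{Oliveira}, Lieb's concavity theorem \cite{Tropp12}, or symmetrisation followed by a matrix Khintchine inequality \cite{Tropp15}.

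In this paper we remove that dependence, and prove Eq.~\eqref{eq:goal} from the definition of the sampler in about half a page. The simplification is in the complete argument: there is no Laplacian approximation, no estimate of the sampled degrees, and no tail bound other than Markov's.

We use the trace method, as in F\"uredi and Koml\'os \cite{FK}. The closest earlier argument is that of Spielman and Teng \cite[Lemmas~6.3--6.6]{ST}, whose count also separates first occurrences from repeats. They treat a different sampler by encoding walks in the graph and estimating mixed moments of matrix entries, and their bound calls for on the order of $\log^2n$ edges per vertex. We expand over the samples and follow the $\ell_1$ norm of a single vector. This makes both the walks and the mixed moments unnecessary, and it covers every $\alpha>1$.

Section~\ref{setup} defines the sampler, Section~\ref{main} contains the proofs, and Section~\ref{disc} records two extensions and an open problem.

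\subsection*{Contributions}
\begin{enumerate}
\item We prove the adjacency theorem of \cite{SH} for arbitrary positive weights, without invoking any sparsification or concentration theorem (Theorem~\ref{thm:main}). Only the total number of samples is constrained. The order of the error was already known from the routes above, and \cite{Steier} has a better constant; what we contribute is the proof.
\item For completeness, we use standard arguments to recover both row sparsity properties of \cite{SH} under the hypotheses used there, and to bound the simulation error without assuming that $A$ and $\tilde A$ commute.
\end{enumerate}

\section{Setup and problem statement}
\label{setup}

Let $G$ be a loopless graph on $n$ vertices, with at least one edge and with edge weights $w_e>0$. We write $\ket v$ for the standard basis vector of a vertex $v$, and logarithms are natural. For an edge $e=\{u,v\}$, oriented arbitrarily, put $\bb_e=\ket u-\ket v$. Then $L=\sum_ew_e\bb_e\bb_e^T$, so each $\bb_e$ lies in the range of $L$. The effective resistance and the sampling probability of $e$ are
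\begin{equation}
R_e=\bb_e^TL^+\bb_e,\qquad p_e=\frac{w_eR_e}{\rank L},
\end{equation}
where $L^+$ is the pseudoinverse. The $p_e$ sum to one because $\sum_ew_eR_e=\tr(L^+L)=\rank L$ (Foster's identity). Also $\rank L\le n-1$, since $L$ annihilates constant vectors.

The sampler of \cite{SS} draws $q$ edges independently from this distribution. A draw of $\{u,v\}$ is said to select rows $u$ and $v$. The sparsified adjacency matrix is
\begin{equation}
\label{eq:sampler}
\tilde A=\frac1q\sum_{s=1}^qX_s,\qquad
X_s=\frac{w_e}{p_e}\bigl(\ket u\!\bra v+\ket v\!\bra u\bigr)\quad\text{when draw $s$ is }e=\{u,v\}.
\end{equation}
The matrices $X_s$ are independent and have mean $A$. Our task is to bound $\norm{\tilde A-A}$.

\section{From edge sampling to Hamiltonian simulation}
\label{main}

We treat row sparsity, the adjacency matrix and time evolution in turn. The proof of the main theorem, in Section~\ref{adj}, uses only the definitions above.

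\subsection{Row sparsity from one exponential moment}

Let $p_v=\sum_{e\ni v}p_e$ and $\mu=q\max_vp_v$, and let $S$ be the largest number of non-zero entries in a row of $\tilde A$.

\begin{proposition}
\label{prop:rows}
We have $P(S>2\mu+4\log n)\le1/n$ and $\E S\le2\mu+2\log n$.
\end{proposition}
\begin{proof}
The number $N_v$ of draws selecting row $v$ is binomial, and $S\le\max_vN_v$. Hence
\[
\E\,2^S\le\sum_v\E\,2^{N_v}=\sum_v(1+p_v)^q\le n\exp(\mu).
\]
As $\log2>1/2$, Markov's inequality gives the first claim and Jensen's inequality gives the second.
\end{proof}

If $q\le n\log^an$ and every $p_v\le(\log^bn)/n$, then $\mu\le\log^{a+b}n$. Both bounds are then polylogarithmic, as in \cite[Propositions~3.1 and~3.2]{SH}.

\subsection{Adjacency matrix convergence without Laplacian convergence}
\label{adj}

The idea is that, in units of $\Delta$, a centred sample can stretch the $\ell_1$ norm by a factor of $n$, but on its first use it stretches it by at most $2$ on average. A first use has $q$ possible indices, whereas a repeat has very few.

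\begin{thm}
\label{thm:main}
Let $G$ and $\tilde A$ be as in Section~\ref{setup}, and let $k\ge1$ be an integer with $q\ge kn$. With probability at least $1-n2^{-k}$, Eq.~\eqref{eq:goal} holds with
\[
\epsilon'=4\sqrt{kn/q}.
\]
In particular, fix $\alpha>1$ and suppose that every row is selected at least $\log^\alpha n$ times in expectation. Then, for all sufficiently large $n$, Eq.~\eqref{eq:goal} holds with $\epsilon'=10/\log^{(\alpha-1)/2}n$ with probability at least $1-2/n$.
\end{thm}

\begin{proof}
Rescaling the weights does not change the $p_e$, so assume that $\Delta=1$. Put $Y_s=X_s-A$.

For an edge $e=\{u,v\}$, the Cauchy--Schwarz inequality for $L^{1/2}\ket u$ and $(L^+)^{1/2}\bb_e$ gives $1=(\bra u\bb_e)^2\le D_{uu}R_e\le R_e$, and so $w_e/p_e\le n-1$. Thus $X_s$ has non-negative entries and column sums at most $n-1$, while its mean $A$ has column sums at most $1$. By the triangle inequality, every fixed vector $\y$ satisfies
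\begin{equation}
\label{eq:stretch}
\norm{Y_s\y}_1\le n\norm{\y}_1\quad\text{always},\qquad\qquad\E\norm{Y_s\y}_1\le2\norm{\y}_1 .
\end{equation}

Expand $(\sum_sY_s)^{2k}$ into products $Y_{s_{2k}}\cdots Y_{s_1}$. Call position $j$ \emph{new} if $s_j\notin\{s_1,\dots,s_{j-1}\}$, and let $r$ be the number of new positions. Apply the factors of one product to $\ket v$, one at a time. At a new position the factor is independent of the vector on which it acts, so the second bound in Eq.~\eqref{eq:stretch} applies conditionally on that vector. At every other position we use the first bound. Therefore
\begin{equation}
\label{eq:word}
\E\tr(Y_{s_{2k}}\cdots Y_{s_1})\le\sum_v\E\norm{Y_{s_{2k}}\cdots Y_{s_1}\ket v}_1\le n\cdot2^rn^{2k-r}.
\end{equation}

If $r>k$, some index occurs exactly once, and the product has mean zero because the $Y_s$ are independent and centred. So we need only count sequences with $r\le k$. There are at most $4^k$ possible sets of new positions. Given that set, there are at most $q$ choices of index at each new position and at most $k$ at each other position. Summing Eq.~\eqref{eq:word}, dividing by $q^{2k}$ and using $kn\le q$, we obtain
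\begin{equation}
\E\norm{\tilde A-A}^{2k}\le\E\tr\bigl[(\tilde A-A)^{2k}\bigr]
\le n\,4^k\max_{r\le k}\,2^r\Bigl(\frac{kn}q\Bigr)^{2k-r}
=n\Bigl(\frac{8kn}q\Bigr)^k .
\end{equation}
The right-hand side equals $n2^{-k}(\epsilon')^{2k}$, so Markov's inequality proves the first claim.

For the second, each draw selects two rows, so $2q\ge n\log^\alpha n$. Take $k=\lfloor3\log n\rfloor$. Then $n2^{-k}\le2/n$ and $kn/q\le6/\log^{\alpha-1}n$, which is at most $1$ for large $n$. Finally, $4\sqrt6<10$.
\end{proof}

\subsection*{Comparison with the original statement}

Theorem~\ref{thm:main} implies \cite[Theorem~3.3]{SH} for every $\alpha>1$. Indeed, Eq.~\eqref{eq:goal} remains true when $\epsilon'$ is increased, so for large $n$ we may take
\[
\epsilon'=\frac{\log\log n}{\log^\beta n},\qquad\beta=\min\Bigl\{\sqrt{\alpha-1},\,\frac{\alpha-1}2\Bigr\}.
\]
This lies in $\omega(1/\log^{\sqrt{\alpha-1}}n)$ and tends to zero. When $\alpha\ge5$ we have $\beta=\sqrt{\alpha-1}$, and every member of that class is admissible.

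Nothing is lost by the change of exponent when $\alpha<5$. The proof in \cite{SH} sets $\epsilon'=\epsilon+\tilde\epsilon$ and uses the failure bound $n\exp(-\tilde\epsilon^2\log^\alpha n/3)$, which is below one only if $\tilde\epsilon>\sqrt3/\log^{(\alpha-1)/2}n$. So that proof also leads to the exponent $(\alpha-1)/2$.

In fact no larger exponent is possible. Take the cycle with unit weights and $q=\lceil\frac12n\log^\alpha n\rceil$. The sampler then throws $q$ balls uniformly into $n$ bins, and an edge drawn $N$ times receives weight $Nn/q$. Raab and Steger \cite[Theorem~1]{RS} show that, if $n\log n\ll q\le n\operatorname{polylog}n$ and $0<c<1$ is fixed, the largest load exceeds $q/n+c\sqrt{2(q/n)\log n}$ with probability $1-o(1)$. With $c=1/\sqrt2$ and $\Delta=2$, a single matrix entry then gives
\[
\norm{\tilde A-A}>\sqrt{\frac{n\log n}{q}}\ge\frac{\Delta}{2\log^{(\alpha-1)/2}n}.
\]
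This example plays no part in the proof of Theorem~\ref{thm:main}.

\subsection{Error propagation: from the adjacency matrix to time evolution}

The standard Duhamel estimate transfers Theorem~\ref{thm:main} to time evolution, whether or not $A$ and $\tilde A$ commute.

\begin{proposition}
\label{prop:time}
Let $t>0$ and $0<\delta\le t\Delta$, and let $k\ge1$ be an integer. If $q\ge16kn(t\Delta/\delta)^2$, then $\norm{e^{-itA}-e^{-it\tilde A}}\le\delta$ with probability at least $1-n2^{-k}$.
\end{proposition}
\begin{proof}
The derivative of $e^{-i(t-\tau)A}e^{-i\tau\tilde A}$ with respect to $\tau$ is $ie^{-i(t-\tau)A}(A-\tilde A)e^{-i\tau\tilde A}$, which has norm $\norm{\tilde A-A}$. Integrating over $[0,t]$ gives $\norm{e^{-itA}-e^{-it\tilde A}}\le t\norm{\tilde A-A}$. Now apply Theorem~\ref{thm:main}.
\end{proof}

Thus $\mathcal O(nt^2\Delta^2\log n/\delta^2)$ samples suffice for precision $\delta\le t\Delta$ with high probability. This is a bound on the number of samples; we make no claim about the runtime estimate in \cite[Eq.~(20)]{SH}.

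\section{Discussion}
\label{disc}

Effective resistances enter the proof of Theorem~\ref{thm:main} only through the inequality $w_e/p_e\le(n-1)\Delta$, so approximate resistances serve equally well. Suppose that edges are drawn and reweighted using probabilities $p'_e\ge p_e/\kappa$, where $\kappa\ge1$. The factor $n$ in Eq.~\eqref{eq:stretch} becomes $\kappa n$, and the first claim of the theorem holds for $q\ge\kappa kn$ with $\epsilon'=4\sqrt{\kappa kn/q}$.

The proof also extends to complex Hamiltonians, a case left open in \cite{SH}. Given a Hermitian matrix $H$ that is not diagonal, let $G$ have weights $|H_{uv}|$ on the non-zero off-diagonal entries. Keep the diagonal of $H$ exactly, and sample the remainder using $X_s=(H_{uv}\ket u\!\bra v+H_{vu}\ket v\!\bra u)/p_e$. The centred samples are independent and Hermitian. They still satisfy Eq.~\eqref{eq:stretch}, because the entries of $X_s$ and $\E X_s$ have the same moduli as before. Hence, for $q\ge kn$, the resulting matrix $\tilde H$ satisfies $\norm{\tilde H-H}\le4\Delta\sqrt{kn/q}$ with probability at least $1-n2^{-k}$, where $\Delta=\max_u\sum_{v\ne u}|H_{uv}|$.

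\subsection*{Open problems}

Our argument does not prove the multiplicative guarantee of Eq.~\eqref{eq:lap}. That would require conjugating the sampled edge Laplacians by $(L^+)^{1/2}$, after which we no longer control their column sums. It would be interesting to know whether some other vector norm can take the place of $\ell_1$ and give an equally short proof of the Spielman--Srivastava theorem itself.

\end{document}
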